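\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}

\title{Convergence rate and waiting time for the continuum time Minority Game in the asymmetric phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the continuum time Minority Game with two random strategies per agent, finite learning rate and $\alpha>\alpha_c$, for typical games with a large number $N$ of agents. Contrary to an earlier claim, the full score vector has no invariant probability measure, because a positive fraction of the agents freezes. If the noise level is a smooth positive function of the mixed strategies, the scores of the remaining agents converge in total variation at an exponential rate, from every initial condition. For a constant noise level, as in the model of Marsili and Challet, and initial scores of bounded mean square, we prove that the waiting time has exact order $N^2$. We also find the limit of the total variation distance on this time scale. It is the distance to equilibrium of independent reflected Brownian motions whose drifts form a Poisson process.
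\end{abstract}

\section{Introduction}
In the Minority Game (MG) \cite{CZ}, which grew out of Arthur's bar problem \cite{Ar}, $N$ agents repeatedly choose between two actions and those on the less crowded side win. This paper asks how long the continuum time version of the game \cite{GMS,MC} takes to reach its stationary state.

We use the notation of \cite{MC,Or}. The public information is drawn uniformly from $P$ values, and $P/N\to\alpha$. Agent $i$ owns two strategies $a_{\pm,i}=(a^\mu_{\pm,i})_{\mu\le P}$, whose entries are independent fair signs. We call a realization of these signs a \emph{game}. Put
$$
\xi_i^\mu=\frac{a^\mu_{+,i}-a^\mu_{-,i}}2,\qquad \Theta^\mu=\sum_{i=1}^N\frac{a^\mu_{+,i}+a^\mu_{-,i}}2,
$$
and denote averages over $\mu$ by a bar. The variable $y_i$ is $\Gamma/2$ times the difference between the scores of the two strategies, where $\Gamma\in(0,\infty)$ is the learning rate. It evolves according to
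\begin{equation}\label{sde}
dy_i=-\Big(\overline{\xi_i\Theta}+\sum_j\overline{\xi_i\xi_j}\tanh y_j\Big)dt+A_i(y)\,dW,\qquad
(AA^\top)_{ij}=\frac{\Gamma\sigma^2(y)}{\alpha N}\,\overline{\xi_i\xi_j}.
\end{equation}
We consider three successively stronger hypotheses on the noise level.
\begin{itemize}
\item[(H1)] $\sigma^2$ is positive, bounded and continuous. This contains the setting of \cite{Or}.
\item[(H2)] $\sigma^2(y)$ is a function of $(\tanh y_i)_{i\le N}$ that is smooth and positive on $[-1,1]^N$.
\item[(H3)] $\sigma^2$ does not depend on $y$, as in \cite{MC}, and $\sigma^2/N$ has a limit in $(0,\infty)$.
\end{itemize}
Let $g$ be a standard normal variable with density $\varphi$, and define $\zeta>0$ and $p$ by
\begin{equation}\label{zeta}
\alpha=\zeta^2+\E\min(g^2,\zeta^2),\qquad p=\pr(|g|<\zeta).
\end{equation}
Both increase with $\alpha$, and $\alpha-p=\zeta\big(\zeta-\E(|g|-\zeta)_+\big)$ changes sign once, at $\alpha_c=0.3374\ldots$ We work throughout in the asymmetric phase $\alpha>\alpha_c$, where $1/3<p<\alpha$.

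The physics literature predicts that a fraction $1-p$ of the agents is \emph{frozen}, with scores growing linearly in time, and that the other, \emph{fickle}, agents have a stationary law of product form \cite{CM,CMZ,MC}. In \cite{GP} the individual scores are modelled by random walks. For related stochastic learning dynamics there are rigorous criteria for recurrence and transience in a fixed game \cite{HI,LMBB}.

The closest work is that of Ortisi \cite{Or}. It states that, from sufficiently asymmetric initial conditions, the law of the whole vector $y$ converges to an invariant measure at a polynomial rate, with waiting time $O(N)$ for finite initial scores. That statement has to be corrected before it can be improved. It relies on the limit $\overline{\xi_i\Theta}\to0$ \cite[Lemma 2.3]{Or}, whereas $\overline{\xi_i\Theta}$ is asymptotically normal with variance $1/(4\alpha)$. We prove that under (H1), with probability tending to one, $y$ has no invariant probability measure (Theorem \ref{none}).

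The question therefore concerns the total variation distance $d_N(t)$ between the joint law of the fickle scores and its limit. Under (H2) we show that, with probability tending to one, this limit exists and $d_N(t)$ decays exponentially from every initial condition, including $y(0)=0$ (Theorem \ref{expo}). Our main results assume (H3) and $|y(0)|^2=O(N)$. They are the bound $d_N(t)\le Ce^{-t/(CN^2)}$, with $C$ bounded in probability (Theorem \ref{rate}), and the limit in law
\begin{equation}\label{tN}
d_N(s\,t_N)\Longrightarrow D(s),\qquad t_N=\frac{4\zeta^2\varphi(\zeta)^2}{\alpha-p}\,\Gamma\,\frac{\sigma^2}{N}\,N^2,
\end{equation}
where $D$ is an explicit random function that depends on no parameter (Theorem \ref{profile}). In particular the waiting time has exact order $N^2$. It is set by the few fickle agents that are within $O(1/N)$ of freezing. To our knowledge neither this order nor the limit (\ref{tN}) was known.

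We claim no novelty for the constants in (\ref{zeta}), which are those of \cite{CMZ}, and we derive what we need about them by standard comparison methods \cite{KM,TOH}. The finer analysis uses the leave-one-out method. Poisson limits in static regression problems have been obtained by this method for the errors of a box-constrained decoder \cite{HL} and for nearly active constraints \cite{PG}.

Section \ref{prel} studies the minimizer of the predictability down to the scale $1/N$. Section \ref{conv} treats the dynamics, and Section \ref{concl} discusses the results. The Appendix states the theorems that we quote.

\section{Preliminaries}\label{prel}
In this section probabilities refer to the game. We write ``w.h.p.'' for ``with probability tending to one'', and $N$ is always large. The positive constants $c,C$ do not depend on $N$. Put
$$
\chi=1-p/\alpha,\qquad \rho=\frac{\chi}{\sqrt2\,\zeta},\qquad \iota=2\zeta\varphi(\zeta),
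$$
and fix $\gamma\in(p/\alpha,1)$.

Let $b_i^\pm=a_{\pm,i}/\sqrt P$, and let $X$ be the $P\times N$ matrix with columns $x_i=(b_i^+-b_i^-)/2$, so that $|x_i|\le1$. For $n\in[-1,1]^N$ define the residual and the predictability by
$$
r(n)=\sum_{i}\sum_{s=\pm}\frac{1+sn_i}2\,b_i^s=\frac{\Theta}{\sqrt P}+Xn,\qquad H(n)=|r(n)|^2 .
$$
Let $m$ minimize $H$; among several minimizers we always take the one of least norm. Set $r=r(m)$ and $v=-X^\top r$. Optimality means that $v_jm_j=|v_j|$ for all $j$, and it gives
\begin{equation}\label{growth}
H(n)-H(m)=|X(n-m)|^2+2\sum_j|v_j||n_j-m_j| .
\end{equation}
The fickle and the frozen agents are $\U=\{j:|m_j|<1\}$ and $\F=\{j:v_j\ne0\}$. Let $s_j=\pm1$ be the sign of $m_j$, with $s_j=1$ if $m_j=0$, and put
$$
q=m+v,\qquad \lambda_j=1-|m_j|,\qquad \delta_j=\lambda_j+|v_j|=\big||q_j|-1\big| .
$$
Thus $\delta_j$ is the distance of agent $j$ from the border between the two types.

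For fixed $k\ge0$, the \emph{pinned problem} is to minimize $H$ on the face $n_1=\dots=n_k=1$. We use the same symbols for it, with $v_i=0$ for $i\le k$, so that (\ref{growth}) holds on the face. Lemmas \ref{macro}--\ref{arith} are proved for every pinned problem. We shall often use that the point of least norm of a closed convex set moves by at most $|z|$ when the set is translated by $z$.

\begin{lem}\label{ri}
There is $\kappa>0$ such that, with probability at least $1-e^{-cN}$, we have $\|X\|\le C$ and $|Xu|\ge\kappa|u|$ for all $u$ with at most $\gamma P$ nonzero coordinates. The same holds after deleting any two rows of $X$.
\end{lem}
\begin{proof}
We split the sphere as in \cite{RV}. For a unit vector $u$, $|Xu|^2$ is an average of independent subexponential variables of mean $1/2$. Bernstein's inequality and nets give $\|X\|\le C$, and give $a>0$ such that $|Xu|\ge|u|/2$ for all $aN$-sparse $u$. After decreasing $a$, we have $|Xu|\ge1/4$ for all unit vectors within distance $a$ of an $aN$-sparse vector.

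For any other unit vector, removing the $\lfloor aN\rfloor$ largest coordinates leaves a vector of norm at least $a$ with entries $O(N^{-1/2})$. The Berry--Esseen theorem gives $\pr(|\xi^\mu\cdot u|\le t)\le Ct$ for $t\ge N^{-1/2}$. Hence $\E e^{-(\xi^\mu\cdot u)^2/t^2}\le Ct$ and $\pr(|Xu|\le t)\le(Ct)^P$. The $\gamma P$-sparse vectors of this kind contain a $\kappa$-net of size $2^N(C/\kappa)^{\gamma P}$, and $2^N(C/\kappa)^{\gamma P}(C\kappa)^P\le e^{-N}$ for small $\kappa$. The argument is the same with $P-2$ rows.
\end{proof}

\begin{lem}\label{macro}
Let $[\,\cdot\,]$ be the projection onto $[-1,1]$. In probability, $|r|^2/P\to\rho^2$ and the empirical law of the $m_j$ converges to the law of $[g/\zeta]$. Moreover $|r|_\infty\le\log N$ w.h.p.
\end{lem}
\begin{proof}
Let $\mathcal D$ be a deterministic compact subset of the cube. We first show, as in \cite{KM}, that $\min_{\mathcal D}H/N$ can be estimated with standard Gaussian $a^\mu_{s,i}$. In both models $\|X\|\le C$ and $\max H\le CN$ w.h.p. So, with an arbitrarily small error, we may replace this minimum by
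$$
F=-\frac1{\beta N}\log\sum_{n\in\mathcal D'}e^{-\beta H(n)},
$$
where $\mathcal D'$ is an $\varepsilon\sqrt N$-net of $\mathcal D$ with at most $(C/\varepsilon)^N$ points and $\beta$ is a large constant. Let $\langle\cdot\rangle$ be the corresponding Gibbs average. If $\phi$ has three bounded derivatives, the third derivative of $\phi(F)$ in $a^\mu_{s,i}$ is bounded by $CN^{-5/2}\langle1+|r^\mu(n)|^3\rangle$. Removing the factor $e^{-\beta r^\mu(n)^2}$ from the weights can only increase this average, and it makes the weights independent of row $\mu$. Therefore each of the $2NP$ Lindeberg replacements changes $\E\phi(F)$ by $O(N^{-5/2})$.

In the Gaussian model, $\sqrt{2P}\,r(n)$ is a standard Gaussian matrix applied to $(\sqrt N,n)$. Theorem \ref{gordon} compares $\sqrt{2P\min_{\mathcal D}H}/N$, up to $o_\pr(1)$, with the positive part of $\min_{\mathcal D}\ell$, where
$$
\ell(n)=\sqrt{\alpha(1+|n|^2/N)}-\frac1N\sum_ig_in_i
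$$
and the $g_i$ are independent copies of $g$. Put $n_i^*=[g_i/\zeta]$. By (\ref{zeta}), $\alpha/(1+|n^*|^2/N)\to\zeta^2$. Since $\E\, g[g/\zeta]=p/\zeta$, we get $\ell(n^*)\to(\alpha-p)/\zeta>0$. Also $\sum_i(\zeta n_i^*-g_i)(n_i-n_i^*)\ge0$ on the cube. Strong convexity now gives, uniformly on the cube,
$$
\ell(n)\ge(\alpha-p)/\zeta+c|n-n^*|^2/N-o_\pr(1).
$$
Taking the whole cube for $\mathcal D$ gives $\min H/P\to\rho^2$. Next let $\mathcal D$ be the set where the empirical mean of a given Lipschitz function differs from its claimed limit by at least a fixed amount. Then $\min_{\mathcal D}H\ge\min H+cN$ w.h.p. Pinning changes $\sqrt{\min H}$ by at most $2k$, so both limits follow.

Finally, let $m'$ minimize $H(n)-r^\mu(n)^2$. Comparing the two minima gives $|r^\mu(m)|\le|r^\mu(m')|$. Since $m'$ is independent of row $\mu$, Hoeffding's inequality proves the last claim.
\end{proof}

To control small values of $\delta_j$, define
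$$
\Sigma_r(\omega)=\Big(\sum_\mu\sin^2(\omega r^\mu/\sqrt P)\Big)^{1/2}.
$$
For fixed $r$ and an independent copy $b$ of $b_1^+$ we have $|\E e^{i\omega b\cdot r}|\le e^{-\Sigma_r(\omega)^2/2}$. Also $|\Sigma_r(\omega)-\Sigma_{r'}(\omega)|\le|\omega||r-r'|/\sqrt P$. With $c_1=\min(1,\rho/2)$, let $\mathcal A(\Omega)$ be the event
\begin{equation}\label{AA}
\Sigma_r(\omega)\ge c_1\min(|\omega|,\log N)\qquad\text{for all }|\omega|\le\Omega .
\end{equation}

\begin{lem}\label{small}
For $j>k$ and $N^{-2}\le u\le1$, we have $\pr\big(\delta_j\le u,\ \mathcal A(1/u)\big)\le Cu$.
\end{lem}
\begin{proof}
Fix a sign $s$, and let $r'$ be the residual under the extra constraint $n_j=s$. This problem does not involve the unused strategy $b_j^{-s}$. On the event in question, if $s_j=s$, then $|r-r'|\le\lambda_j$. Hence $|b_j^{-s}\cdot r'-b_j^s\cdot r'|=2|x_j\cdot r'|\le2u$, and $r'$ satisfies (\ref{AA}) with constant $c_1/2$ and $\Omega=1/u$. Condition on everything except $b_j^{-s}$ and apply Theorem \ref{esseen}(a).
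\end{proof}

By Lemma \ref{macro} and the bound $\sin^2x\ge x^2/2$ on $[-1,1]$, the event $\mathcal A(\sqrt P/\log N)$ holds w.h.p. On this event the expected number of $j$ with $\delta_j\le u$ is at most $CNu$, for all $u\ge N^{-1/3}$. Together with the empirical law of $m$, this gives
\begin{equation}\label{count}
\#\{j:\delta_j\le N^{-1/3}\}\le N^{0.7}\ \text{ w.h.p.},\qquad |\U|/N\to p\ \text{ in probability}.
\end{equation}
The strategies are discrete, so to reach $u$ of order $1/N$ we must show that the coordinates of $r$ do not lie near a lattice.

\begin{lem}\label{arith}
For every fixed $L$, the event $\mathcal A(LN)$ holds w.h.p.
\end{lem}
\begin{proof}
Let $\mathcal B$ be the event that the conclusions of Lemma \ref{ri} hold, that $|v_j|\le N^{-1/3}$ for at most $\gamma P$ indices, and that the empirical law of $m$ is within $o(1)$ of its limit. If the $o(1)$ tends to zero slowly enough, $\mathcal B$ holds w.h.p. We claim that for every $L\ge1$ and $N\ge N_0(L)$,
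\begin{equation}\label{pair}
\pr\big(|r^1-r^2|\le u/\sqrt N,\ \mathcal B\big)\le Cu/\sqrt N\qquad(1/L\le u\le N^{1/10}),
\end{equation}
with $C$ independent of $L$.

Put $d(n)=(r^1(n)-r^2(n))/\sqrt2$. Let $m^0$ minimize $H-d^2$, let $z=m^0-m$, and let $X^\circ$ be $X$ without its first two rows. From (\ref{growth}) and $H(m^0)-H(m)\le d(m^0)^2-d(m)^2$ we obtain
$$
|X^\circ z|^2+2\sum_j|v_j||z_j|\le2d(m)\big(d(m^0)-d(m)\big)\le C|d(m)||z| .
$$
On the event in (\ref{pair}), $|d(m)|\le N^{-2/5}$. So the part of $z$ on $\{|v_j|>N^{-1/3}\}$ has norm $o(|z|)$, and $|X^\circ z|\ge\kappa|z|/2$. It follows that $|z|\le C|d(m)|$. Thus $|d(m^0)|\le Cu/\sqrt N$, and the empirical law of $m^0$ is also within $o(1)$ of the law of $[g/\zeta]$.

Condition on the rows $\mu\ge3$ and on all the sums $a^1_{s,i}+a^2_{s,i}$. These determine $H-d^2$, and hence $m^0$. Conditionally,
$$
Z=\sqrt{2P}\,d(m^0)=\sum_{(s,i):\,a^1_{s,i}\ne a^2_{s,i}}(1+sm_i^0)\,a^1_{s,i}
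$$
is a weighted sum of independent signs. Except with exponentially small probability, at least $0.74N$ agents occur in it. The law of $[g/\zeta]$ has a bounded density on $(-1,1)$, of mass $p>1/3$. Hence at least $0.3N$ agents satisfy $|m_i^0|\le1-c$. Likewise, for each $1\le|\omega|\le L$, at least $0.3N$ agents satisfy $|\sin(\omega(1\pm m_i^0))|\ge c$ for both signs, because the excluded values form $O(L)$ intervals of total length $O(c)$. In either case at least $0.04N$ of these agents occur in $Z$. The conditional characteristic function of $Z$ is therefore bounded by $\exp(-cN\min(\omega^2,1))$ on $[-L,L]$. By Theorem \ref{esseen}(a), $Z$ falls in any interval of length $1/L$ with probability at most $C/(L\sqrt N)$. This proves (\ref{pair}).

Let $\mathcal N(u)$ count the pairs $\mu\ne\mu'$ with $|r^\mu-r^{\mu'}|\le u/\sqrt N$. By (\ref{pair}) and symmetry,
$$
\mathcal N(N^{1/10})=O_\pr(N^{8/5}),\qquad \mathcal N(N^{-1/10})=o_\pr(N^{3/2}).
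$$
Suppose that $|r|^2\le CP$ and that $\Sigma_r(t\sqrt P)\le\log N$ for some $t\in[1/\log N,LN/\sqrt P]$. Then at least $P/2$ of the $r^\mu$ are bounded by $C$ and lie within $C\log N/(t\sqrt N)$ of $(\pi/t)\mathbb Z$. They are grouped around $O(1+t)$ lattice points, so the Cauchy--Schwarz inequality gives $\mathcal N(C\log N/t)\ge cN^2/(1+t)$. W.h.p.\ this contradicts the first estimate if $t\le N^{1/4}$, and the second if $t>N^{1/4}$. The range $t\le1/\log N$ was treated above.
\end{proof}

From now on $m,r,v,q$ refer to the unpinned problem.

\begin{cor}\label{tight}
For every $\varepsilon>0$ there is $K$ such that, for large $N$ and with probability at least $1-\varepsilon$,
\begin{equation}\label{RR}
\begin{gathered}
\|X\|\le K,\qquad \sum_j\delta_j^{-2}\le KN^2,\\
|Xu|\ge|u|/K\quad\text{for all $u$ supported on }\{j:|v_j|\le1/K\}.
\end{gathered}
\end{equation}
In particular, w.h.p.\ the minimizer is unique and every agent belongs to $\U$ or to $\F$.
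\end{cor}
\begin{proof}
Fix $a\in(0,1)$ and work on $\mathcal A(N/a)$. By Lemma \ref{small}, the event $\min_j\delta_j\le a/N$ has probability at most $Ca$, and $\sum_j\delta_j^{-2}1_{\{\delta_j>a/N\}}$ has expectation at most $CN^2/a$. By the same lemma and (\ref{count}), more than $\gamma P$ indices satisfy $|v_j|\le1/K$ with probability at most $C/K+o(1)$. Now apply Lemma \ref{ri}. Uniqueness follows from (\ref{growth}).
\end{proof}

We next compute the response of the game to a few agents. Let $I$ be a set of $k\ge1$ agents, let $V$ be the span of the $b_i^\pm$ with $i\in I$, and put $\mathcal Z=\{z\in V:|z|\le k\}$. Replace the contribution of $I$ to $r(n)$ by $z\in\mathcal Z$, and minimize over the other agents. Denote the residual by $R(z)$, and define $m(z),v(z),q(z)$, indexed by $j\notin I$, as before. The original problem and the problem with $I$ pinned correspond to two points of $\mathcal Z$.

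Let $\Pi_S$ be the projection onto the orthogonal complement of $\{x_j:j\in S\}$. Call $S\subset I^c$ \emph{admissible} if $|S|\le\gamma P$ and $S$ differs in at most $N^{3/4}$ elements from $\{j:|q_j(0)|<a\}$ for some $a\ge0$.

\begin{lem}\label{cavity}
Fix $k$. Outside an event of probability $e^{-N^{c}}$, the following hold for all $I$ of size $k$.
\begin{itemize}
\item[(a)] The vectors $b_i^\pm$, $i\in I$, are orthonormal up to $O(N^{-1/9})$. For admissible $S$ and $z,z'\in V$,
$$
z\cdot\Pi_Sz'=(1-|S|/P)\,z\cdot z'+O(N^{-1/9}|z||z'|).
$$
\item[(b)] Suppose that for some $z_0\in\mathcal Z$ the vector $q(z_0)$ has $pN+o(N)$ coordinates in $(-1,1)$, and at most $N^{0.7}$ within $N^{-1/3}/3$ of $\pm1$. Then, uniformly in $z,z'\in\mathcal Z$ and $u\in V$,
$$
|q(z)-q(z')|\le C|z-z'|,\qquad u\cdot(R(z)-R(z'))=\chi\,u\cdot(z-z')+o(|u||z-z'|).
$$
\end{itemize}
\end{lem}
\begin{proof}
(a) The admissible sets are determined by the agents outside $I$, and there are at most $\exp(CN^{3/4}\log N)$ of them. Let $b,b'$ be among the $2k$ vectors. By Theorem \ref{esseen}(b), $b\cdot\Pi_Sb'$ is within $N^{-1/9}$ of its conditional mean, except with probability $2\exp(-cN^{7/9})$. Take a union bound, which includes $S=\emptyset$. On the event of Lemma \ref{ri} we have $\operatorname{tr}\Pi_S=P-|S|$, and (a) follows.

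(b) The map $R$ is $1$-Lipschitz, so $|v(z)-v(z_0)|\le C$. Apart from $O(N^{2/3})$ indices, $|v_j(z_0)|>N^{-1/3}/3$ therefore forces $m_j(z)=m_j(z')=m_j(z_0)$. So $m(z)-m(z')$ is $\gamma P$-sparse. Its image under $X$ has norm at most $2|z-z'|$, and Lemma \ref{ri} gives the Lipschitz bound.

It follows that $S(z)=\{j:|q_j(z)|<1\}$ differs from $S(z_0)$, and hence from $S(0)$, in $O(N^{0.7})$ elements. Thus $S(z)$ is admissible and has size $pN+o(N)$. Along a segment in $\mathcal Z$, at almost every point, $\dot m_j=0$ for $j\notin S(z)$ and $x_j\cdot\dot R=0$ for $j\in S(z)$. Since $\dot R=\dot z+X\dot m$, this says that $\dot R=\Pi_{S(z)}\dot z$. Integrate and use (a).
\end{proof}

Let $\lambda_{(1)}\le\lambda_{(2)}\le\cdots$ be the ordered values of $\lambda_j$, $j\in\U$. Let $e_1<e_2<\cdots$ be a Poisson process of intensity one on $(0,\infty)$.

\begin{prop}\label{poisson}
The sequence $(\iota N\lambda_{(l)})_{l\ge1}$ converges to $(e_l)_{l\ge1}$ in finite-dimensional distributions.
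\end{prop}
\begin{proof}
Let $\theta_N\ge1/\log N$ tend to zero. For $\ell=1,2,3$ call a pair $(r,q)$ \emph{$\ell$-good} if
$$
\Big|\frac{|r|^2}P-\rho^2\Big|+\Big|\frac{\#\{j:|q_j|<1\}}N-p\Big|\le\ell\theta_N,\qquad |r|_\infty\le\ell\log N,
$$
at most $N^{0.7}$ coordinates of $q$ are within $N^{-1/3}/\ell$ of $\pm1$, and (\ref{AA}) holds with constant $c_1/\ell$ and $\Omega=N/\theta_N$. If $\theta_N\to0$ slowly enough, then for each $k\geq0$ the pair of the pinned problem is $1$-good w.h.p. A perturbation of Euclidean size $O(1/N)$ turns an $\ell$-good pair into an $(\ell+1)$-good one.

Fix compact intervals $J_1,\dots,J_k\subset(0,\infty)$ and let $I=\{1,\dots,k\}$. Let $\mathcal E$ be the event that $(r,q)$ is $2$-good and $N(1-m_i)\in J_i$ for $i\in I$. We show that
\begin{equation}\label{moment}
N^k\,\pr(\mathcal E)\to\prod_{i\le k}\zeta\varphi(\zeta)|J_i| .
\end{equation}
Let $(r',q')$ belong to the pinned problem and put $\lambda_i'=2x_i\cdot r'/\chi$. The two values of $z$ differ by $\sum_{i\in I}(1-m_i)x_i$. Discard the exceptional event of Lemma \ref{cavity}. If either pair is good, that lemma gives
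\begin{equation}\label{resp}
2v_i/\chi=(1-m_i)-\lambda_i'+o\big(\max_{l\in I}(1-m_l)\big),\qquad i\in I .
\end{equation}
On $\mathcal E$ we have $v_i=0$, so $\lambda_i'=1-m_i+o(1/N)$. Conversely, suppose that $(r',q')$ is good and $N\lambda_i'\in J_i$ for $i\in I$. Multiply (\ref{resp}) by $1-m_i$, sum, and use $(1-m_i)v_i\le0$. This gives $1-m_i=O(1/N)$, and hence $v_i\ge0$. Then (\ref{resp}) forces $m_i<1$, so $v_i=0$ and again $\lambda_i'=1-m_i+o(1/N)$. In both cases the two pairs are within $O(1/N)$. Thus $\mathcal E$ lies between two events of the form
$$
\{(r',q')\text{ is $\ell$-good},\ N\lambda_i'\in J_i'\text{ for }i\in I\},
$$
with $\ell=1$ and $\ell=3$ respectively, where $J_i'$ is an arbitrarily small shrinking or enlargement of $J_i$.

Condition on everything except the $b_i^-$, $i\in I$. The pair $(r',q')$ is then fixed, and the variables $\chi\lambda_i'=b_i^+\cdot r'-b_i^-\cdot r'$ are independent. For a good pair, the characteristic function $\phi$ of $b_i^-\cdot r'$ tends to $e^{-\rho^2\omega^2/2}$, and it is bounded by $e^{-c\omega^2}+e^{-c\log^2N}$ for $|\omega|\le N/\theta_N$. Let $\varphi_\rho$ be the $N(0,\rho^2)$ density. If $f$ is continuous and integrable and $\hat f$ has compact support, then, uniformly in $a$ and in the good pair,
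$$
N\,\E f\big(N(a-b_i^-\cdot r')\big)=\frac1{2\pi}\int\hat f(\omega/N)e^{i\omega a}\phi(\omega)\,d\omega=\varphi_\rho(a)\int f+o(1).
$$
As in \cite{St}, this extends to indicators of intervals, which lie between two such functions with arbitrarily close integrals. The conditional probability of our event is therefore
$$
N^{-k}\Big(\prod_{i\le k}\chi|J_i'|\,\varphi_\rho(b_i^+\cdot r')+o(1)\Big).
$$
By Lemma \ref{cavity}, $b_i^+\cdot r'=b_i^+\cdot R(0)+\chi+o_\pr(1)$. The vector $R(0)$ is independent of the $b_i^+$ and lies within distance $k$ of $r'$. By the central limit theorem, the $b_i^+\cdot r'$ converge to independent $N(\chi,\rho^2)$ variables. Since $\chi\,\varphi_{\sqrt2\rho}(\chi)=\zeta\varphi(\zeta)$, we obtain (\ref{moment}).

The law of the game and the property of being good are invariant under permuting the agents and under exchanging the two strategies of an agent. So, conditionally on $(r,q)$ being $2$-good, the factorial moments of the point process $\{N\lambda_j:j\in\U\}$ on compact subintervals of $(0,\infty)$ converge to those of a Poisson process of intensity $\iota$. By Corollary \ref{tight}, no point escapes to $0$.
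\end{proof}

The last lemma provides the directions along which the slow agents will decouple.

\begin{lem}\label{dual}
W.h.p.\ there is $\eta\in[N^{-1/50},2N^{-1/50}]$ with the following property. Let $S=\{j:|v_j|<\eta\}$ and $M=\{j:\delta_j<\eta\}$. For $i\in M$ write
$$
\tilde x_i=\Pi_{S\setminus\{i\}}x_i=x_i-\sum_{j\in S\setminus\{i\}}c_{ij}x_j .
$$
Then, uniformly in $i\in M$,
$$
|\tilde x_i|^2=\frac\chi2+o(1),\qquad\sum_{j\in M\setminus\{i\}}c_{ij}^2=o(1),\qquad
\max_j|c_{ij}|+\max_{j\notin S}|\tilde x_i\cdot x_j|\le CN^{-1/18}.
$$
\end{lem}
\begin{proof}
By averaging over $\eta$, we can choose it so that at most $N^{0.7}$ indices satisfy $|\delta_j-\eta|\le N^{-1/3}$. By Lemma \ref{small} and (\ref{count}), w.h.p.\ $|M|=o(N)$ and $|S|=pN+o(N)$. Apply Lemma \ref{cavity} with $I=\{i\}$. The vectors $(q_j)_{j\ne i}$ and $q(0)$ are at distance $O(1)$. Hence $S_i=S\setminus\{i\}$ and $S\setminus M$ differ in $O(N^{0.7})$ elements from the sets $\{|q_j(0)|<1\pm\eta\}$. They are admissible, and remain so when one element is added or removed. For each such set $S'$,
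$$
|\Pi_{S'}x_i|^2=\tfrac12(1-|S'|/P)+O(N^{-1/9}),
$$
which gives the first claim.

Let $G=\{j\}\subset S_i$ or $G=M\setminus\{i\}$. The vector $\Pi_{S_i\setminus G}x_i-\tilde x_i$ is a combination of the $x_j$, $j\in S_i$, whose coefficients on $G$ are the $c_{ij}$. By Lemma \ref{ri} and Pythagoras' theorem,
$$
\kappa^2\sum_{j\in G}c_{ij}^2\le|\Pi_{S_i\setminus G}x_i|^2-|\tilde x_i|^2=\frac{|G|}{2P}+O(N^{-1/9}).
$$
In the same way, $|\tilde x_i\cdot x_j|\le|\tilde x_i-\Pi_{S_i\cup\{j\}}x_i|=O(N^{-1/18})$ for $j\notin S$.
\end{proof}

\section{Convergence to the Invariant Measure}\label{conv}
Inside the proofs of this section the game is fixed, and $\pr,\E$ refer to the noise. Put $T(y)=\Gamma\sigma^2(y)/(2\alpha N)$ and $T_+=\sup T$, and define
$$
\psi_j(y)=\log(2\cosh y)-m_jy=\lambda_js_jy+\log(1+e^{-2s_jy}),
$$
$$
\Psi_t(w)=\sum_j\psi_j\big(y_j(0)+v_jt+x_j\cdot w\big),\qquad w\in\R^P .
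$$
We have $\lambda_j|y|\le\psi_j(y)\le2|y|+\log2$. The function $\Psi_t$ is nonnegative and convex, and it is nonincreasing in $t$.

The drift in (\ref{sde}) is $v-X^\top X(\tanh y-m)$ and the covariance is $2TX^\top X$. After enlarging the probability space, every solution can therefore be written as
\begin{equation}\label{w}
y(t)=y(0)+vt+X^\top w_t,\qquad dw=-\nabla\Psi_t(w)\,dt+\sqrt{2T(y)}\,dB,\qquad w_0=0,
\end{equation}
with $B$ a Brownian motion in $\R^P$. Convexity gives $-w\cdot\nabla\Psi_t(w)\le\Psi_0(0)$, so by It\^o's formula
\begin{equation}\label{second}
\E|w_t|^2\le2\big(\Psi_0(0)+T_+P\big)t .
\end{equation}
We write $\nu_t$ for the law of $y_\U(t)=(y_j(t))_{j\in\U}$, and $\|\nu-\nu'\|=\sup_E|\nu(E)-\nu'(E)|$.

\subsection{Minority Game with state dependent noise}

\begin{teo}\label{none}
Assume (H1) and $\alpha>\alpha_c$. W.h.p.\ the game is such that $v$ has $(1-p)N+o(N)$ nonzero coordinates and $y(t)/t\to v$ in mean square from every initial condition. In particular, (\ref{sde}) then has no invariant probability measure.
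\end{teo}
\begin{proof}
The count follows from (\ref{count}) and Corollary \ref{tight}, and the limit from (\ref{w}) and (\ref{second}). Since $v\ne0$, we have $|y(t)|\to\infty$ in probability from every initial law.
\end{proof}

\begin{teo}\label{expo}
Assume (H2) and $\alpha>\alpha_c$. W.h.p.\ there are a probability measure $\nu_\infty$ on $\R^\U$ and a rate $c>0$, depending on the game but not on $y(0)$, such that for every $y(0)\in\R^N$ and $t\ge0$
$$
d_N(t):=\|\nu_t-\nu_\infty\|\le Ce^{-ct},\qquad
\pr\big(s_jy_j(t)\le|v_j|t/2\text{ for some }j\in\F\big)\le Ce^{-ct}.
$$
Here $C$ depends on the game and on $y(0)$.
\end{teo}
\begin{proof}
Assume (\ref{RR}) for some $K$. In this proof constants depend on the game, and those in the exponents do not depend on $y(0)$. The process $(a^2+|w_t|^2)^{1/2}$ has drift at most $(\Psi_0(0)+T_+P)/a$ and quadratic variation at most $2T_+t$. Given $\varepsilon>0$, take $a$ so large that the drift is at most $\varepsilon/2$. The exponential martingale inequality gives
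\begin{equation}\label{ld}
\pr(|w_t|\ge\varepsilon t)\le Ce^{-\varepsilon^2t/(16T_+)} .
\end{equation}
This proves the claim about $\F$, and shows that $\E|\tanh y_\F(t)-m_\F|^2\le Ce^{-ct}$.

The matrix $Q=X_\U^\top X_\U$ is invertible. Let $\bar T$ be $T$ with $\tanh y_\F$ replaced by $m_\F$, and consider the reduced equation
\begin{equation}\label{red}
d\bar y=-Q(\tanh\bar y-m_\U)\,dt+\sqrt{2\bar T(\bar y)}\,X_\U^\top dB,
\end{equation}
with semigroup $\bar P_t$. Since $y(\tanh y-m_j)\ge\lambda_j|y|-1$, the process $G=(1+\bar y\cdot Q^{-1}\bar y)^{1/2}$ has drift at most $-c$ outside a compact set. Its diffusion coefficient is bounded. So Theorem \ref{harris} applies with $V=e^{aG}$ for small $a$, and (\ref{red}) has an invariant law $\nu_\infty$ with $\|\bar P_t(z,\cdot)-\nu_\infty\|\le Ce^{C|z|-ct}$.

Start $\bar y$ at time $(1-\beta)t$ from $y_\U((1-\beta)t)$, with the same $B$. Gronwall's lemma gives $\E|y_\U(t)-\bar y(t)|^2\le Ce^{C\beta t-c(1-\beta)t}$, which is exponentially small for a small fixed $\beta$. By (\ref{ld}) with $\varepsilon$ much smaller than $\beta$, the law of $\bar y(t)$ is exponentially close to $\nu_\infty$. Hence $|\int\phi\,d(\nu_t-\nu_\infty)|\le Ce^{-ct}$ for every $1$-Lipschitz $\phi$ bounded by $1$.

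The gradient bound of Theorem \ref{harris} applies to $\bar y$ and to the time-homogeneous diffusion $w_t-rt$, and $X_\U^\top$ is onto. So a translation by $z$ changes $\nu_\infty$, and $\nu_t$ for $t\ge1$, by at most $C|z|$ in total variation. Convolving with a Gaussian of width $h\le1$ gives $d_N(t)\le C(h+h^{-1}e^{-ct})$. Take $h=e^{-ct/2}$.
\end{proof}

\subsection{Minority Game with constant noise}
From now on we assume (H3) and $|y(0)|^2\le C_0N$, where $y(0)$ may depend on the game. Then $\Psi_0(0)\le CN$. In the lemmas we also assume (\ref{RR}), and constants may depend on $K$ and $C_0$, but not on $N$.

Equation (\ref{red}) is now reversible, and $\nu_\infty$ is the product measure found in \cite{MC}:
$$
\nu_\infty(dy)\propto\prod_{j\in\U}e^{-\psi_j(y_j)/T}dy_j .
$$
For a random variable or vector put $\|Z\|_*=\sup_{n\ge2}n^{-1}(\E|Z|^n)^{1/n}$. Up to constants, a bound on this norm is equivalent to an exponential tail bound. Minkowski's inequality gives $\|Z\|_*^2\le\sum_j\|Z_j\|_*^2$. The function $\psi_j$ is within $\log2$ of $\lambda_j(s_jy)_++(2-\lambda_j)(s_jy)_-$. Hence, under $\nu_\infty$,
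\begin{equation}\label{size}
\|y_j\|_*\le C/\lambda_j,\qquad \|y_\U\|_*\le CN .
\end{equation}
By Theorem \ref{bobkov}, the $j$th factor of $\nu_\infty$ has Poincar\'e constant at most $C\lambda_j^{-2}$. The Dirichlet form of (\ref{red}) is $T\int|X_\U\nabla f|^2d\nu_\infty\ge c\int|\nabla f|^2d\nu_\infty$. By tensorization, the spectral gap is at least $c/N^2$.

The gap alone does not give the waiting time. We also need to know that the slowest frozen agents separate by time $N^2$, and that the fickle scores stay at the scale (\ref{size}).

\begin{lem}\label{compare}
There is a random variable $\Xi$ with $\|\Xi\|_*\le CN$ such that
$$
s_jy_j(t)\ge|v_j|t/2-\Xi\qquad\text{for all }j\in\F,\ t\ge0 .
$$
Moreover, for all $t\ge0$ and $u\in\R^P$,
$$
\|y_\U(t)\|_*\le CN,\qquad \E\sup_{t'\le t}|u\cdot w_{t'}|\le C|u|(N+\sqrt t).
$$
\end{lem}
\begin{proof}
With the same $B$, let $\tilde w$ solve the equation without the frozen agents:
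\begin{equation}\label{free}
d\tilde w=-\sum_{j\in\U}x_j\psi_j'(\tilde y_j)\,dt+\sqrt{2T}\,dB,\qquad\tilde y(t)=y(0)+vt+X^\top\tilde w_t .
\end{equation}
Choose $\tilde w_0$ in the span of $\{x_j:j\in\U\}$, independent of $B$, so that $\tilde y_\U(0)$ has law $\nu_\infty$. By (\ref{RR}) and (\ref{size}), $\|\tilde w_0\|_*+\|\tilde y(0)\|_*\le CN$. The component of $\tilde w$ in this span is a stationary Langevin diffusion, and the orthogonal component is a Brownian motion. Theorem \ref{langevin}(b) gives, for $|u|\le1$,
\begin{equation}\label{lz}
\pr\Big(\sup_{t'\le t}|u\cdot(\tilde w_{t'}-\tilde w_0)|\ge a\Big)\le Ce^{-ca^2/t}.
\end{equation}
For $j\in\F$ let
$$
\ell_j=|\tilde y_j(0)|+\sup_{t\ge0}\big(|x_j\cdot(\tilde w_t-\tilde w_0)|-|v_j|t/2\big).
$$
Apply (\ref{lz}) at the times $(a+n)/v_j^2$, $n\ge0$. It shows that the supremum exceeds $a/|v_j|$ with probability at most $Ce^{-ca}$. By (\ref{RR}), $\|\ell\|_*\le CN$.

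We now shift $\tilde w$ by a random vector $h$ that is constant in time. By (\ref{RR}) there is $h$ with $|h|\le K|\ell|$ such that
$$
x_j\cdot h=0\quad(j\in\U),\qquad x_j\cdot h=s_j\ell_j\quad(j\in\F,\ |v_j|\le1/K).
$$
Put $\hat y=\tilde y+X^\top h$ and $\Delta=w-\tilde w-h$, so that $\hat y_\U=\tilde y_\U$ and $X^\top\Delta=y-\hat y$. The noise cancels in $\Delta$. The following computation is thus pathwise, and it does not matter that $h$ depends on the future. By convexity,
$$
\frac12\frac d{dt}|\Delta|^2=-\sum_{j\in\U}\big(\psi_j'(y_j)-\psi_j'(\hat y_j)\big)(y_j-\hat y_j)-\sum_{j\in\F}\psi_j'(y_j)(y_j-\hat y_j)\le\sum_{j\in\F}\psi_j(\hat y_j).
$$
Let $j\in\F$. If $|v_j|\le1/K$, then $s_j\hat y_j\ge|v_j|t/2$, so $\int_0^\infty\psi_j(\hat y_j)dt\le1/|v_j|$. Otherwise $s_j\hat y_j\ge t/(2K)-\ell_j-|x_j\cdot h|$, and the integral is at most $C(1+\ell_j^2+|x_j\cdot h|^2)$. Summing over $j$ gives
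$$
\sup_t|w_t-\tilde w_t|\le C(N+|\ell|+|\tilde w_0|).
$$
Let $\Xi$ be a large multiple of the right side. The three claims follow, respectively, from the definition of $\ell_j$, from (\ref{size}) and stationarity, and from (\ref{lz}).
\end{proof}

\begin{lem}\label{smooth}
Let $0<2\tau\le t$, $a>0$ and $L\ge1$, and put $\Lambda=2\exp(CL^2N^2/\tau)$. There is a probability density $f$ with respect to $\nu_\infty$ such that
$$
\|\nu_t-f\nu_\infty\|\le\pr\Big(\min_{j\in\F}\ \min_{[t-2\tau,t]}s_jy_j\le a\Big)+CN\sqrt\tau\,e^{-2a}+Ce^{-cL}
$$
and, with norms in $L^2(\nu_\infty)$,
$$
\|f\|_2\le\Lambda,\qquad\|f-1\|_2\le\Lambda e^{-c\tau/N^2},\qquad\|\nabla f\|_2\le C\Lambda/\sqrt\tau .
$$
\end{lem}
\begin{proof}
Run (\ref{free}) from $w_{t-2\tau}$ at time $t-2\tau$. Until some frozen agent has $s_jy_j\le a$, the drifts in (\ref{w}) and (\ref{free}) differ by at most $2Ne^{-2a}$. By Girsanov's theorem and Pinsker's inequality, the laws of the stopped paths are within $CN\sqrt\tau e^{-2a}$. So the first two terms bound $\|\nu_t-\nu_{t-2\tau}\bar P_{2\tau}\|$. Let $\nu'$ be $\nu_{t-2\tau}$ with its mass outside the ball of radius $LN$ moved to the origin. By Lemma \ref{compare}, this mass is at most $Ce^{-cL}$. Define $f$ by $f\nu_\infty=\nu'\bar P_{2\tau}$.

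Theorem \ref{langevin}(a) and (\ref{RR}) give $(\bar P_\tau\phi(z))^2\le\bar P_\tau\phi^2(z')\,e^{C|z-z'|^2/\tau}$. Integrate in $z'$ over a ball of radius $CN$ that has $\nu_\infty$-mass at least $1/2$. This yields $|\bar P_\tau\phi(z)|\le\Lambda\|\phi\|_2$ for $|z|\le LN$. Hence $\nu'\bar P_\tau$ has a density $f_0$ with $\|f_0\|_2\le\Lambda$. The spectral theorem, applied to $f=\bar P_\tau f_0$, gives the three bounds.
\end{proof}

\begin{teo}\label{rate}
Assume (H3) and $\alpha>\alpha_c$. For all $C_0,\varepsilon>0$ there is $C$ such that, for large $N$ and a set of games of probability at least $1-\varepsilon$,
$$
d_N(t)\le C\exp\Big(-\frac t{CN^2}\Big)\qquad\text{for all }t\ge0\text{ and all }|y(0)|^2\le C_0N .
$$
\end{teo}
\begin{proof}
By Corollary \ref{tight} we may assume (\ref{RR}), so that $|v_j|\ge c/N$ on $\F$. We may also assume $t\ge N^2$. Use Lemma \ref{smooth} with $\tau=t/4$, $a=\beta t/N$ and $L=1+\beta t/N^2$, for a small constant $\beta$. By Lemma \ref{compare}, each of the three error terms is at most $Ce^{-c\beta t/N^2}$. Moreover $\|f-1\|_2\le C\exp((C\beta^2-c)t/N^2)$, where the constants do not depend on $\beta$. It remains to take $\beta$ small enough.
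\end{proof}

\subsection{Waiting time for the stationary state}
We now identify the motion of the slow agents. Consider a sequence of games that satisfies (\ref{RR}) with a fixed $K$, together with the conclusions of Lemma \ref{dual}. Note that $t_N=2T\iota^2N^2/\chi$.

\begin{lem}\label{energy}
With probability tending to one, $\sup_{t\le N^3}\Psi_t(w_t)\le CN\log N$.
\end{lem}
\begin{proof}
Let $w'$ solve the equation for $w$ with the same $B$, but with $w_0'$ uniform in the unit ball, whose volume we denote by $\omega_P$. By convexity, $|w_t-w_t'|\le1$. Since $\Psi_t$ is $C\sqrt N$-Lipschitz, at $t=0$ the law of $w_t'$ is at most
$$
e^{CN}\omega_P^{-1}e^{-\Psi_t(w)/T}dw .
$$
This bound persists for all $t$. Indeed, $e^{-\Psi_s/T}dw$ is invariant for the dynamics with the fixed potential $\Psi_s$, and it increases with $s$. This proves the bound for piecewise constant approximations of $t\mapsto\Psi_t$, and it passes to the limit. Hence
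$$
\pr\big(|w_t'|\le N^4,\ \Psi_t(w_t')\ge a\big)\le e^{CN}N^{4P}e^{-a/T},
$$
which is at most $e^{-N}$ when $a$ is a large multiple of $N\log N$. Take a union bound over the integers $t\le N^3$. With probability tending to one, $B$, and hence $w'$, oscillates by at most $C\sqrt N$ on each unit interval up to time $N^3$. Then $|w'_t|\le N^4$ throughout, and $\Psi_t(w_t)\le\Psi_{\lfloor t\rfloor}(w'_{\lfloor t\rfloor})+CN$.
\end{proof}

\begin{lem}\label{rbm}
Let $i=i(N)$ satisfy $\iota N(2|v_i|/\chi-\lambda_i)\to\beta\in\R$. Then
$$
\Big(\frac{s_iy_i(s\,t_N)}{T\iota N}\Big)_{s\ge0}
$$
converges in law, locally uniformly, to the diffusion on $[0,\infty)$ with generator $\partial^2+\beta\partial$, started and reflected at $0$. For finitely many distinct such agents the convergence is joint and the limits are independent.
\end{lem}
\begin{proof}
One of $|v_i|$ and $\lambda_i$ vanishes, so $\delta_i=O(1/N)$ and $i\in M$. Put $Y=s_iy_i$ and note that $s_i\psi_i'(y_i)=\lambda_i-(1-\tanh Y)$. The vector $\tilde x_i$ is orthogonal to $x_j$ for $j\in S\setminus\{i\}$. So (\ref{w}) gives $Y=Z+G+s_i\mathcal R$, where
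$$
Z(t)=(|v_i|-|\tilde x_i|^2\lambda_i)t+\sqrt{2T}\,s_i\tilde x_i\cdot B_t,\qquad G(t)=|\tilde x_i|^2\int_0^t(1-\tanh Y)\,dt',
$$
$$
\mathcal R(t)=y_i(0)+\sum_{j\in M\setminus\{i\}}c_{ij}\,x_j\cdot w_t+\sum_{j\in S\setminus M}c_{ij}\,x_j\cdot w_t-\sum_{j\notin S}(\tilde x_i\cdot x_j)\int_0^t\psi_j'(y_j)\,dt' .
$$
We claim that $\mathcal R=o_\pr(N)$ uniformly on $[0,LN^2]$, for each fixed $L$. We have $y_i(0)=O(\sqrt N)$. The first sum is $u\cdot w_t$ with $|u|=o(1)$, so Lemma \ref{compare} applies to it. In the second sum $v_j=0$ and $\lambda_j\ge\eta$. That sum is thus bounded by $CN^{-1/18}(\Psi_t(w_t)/\eta+N)$, and Lemma \ref{energy} applies. In the third sum $|v_j|\ge\eta$, so $|\psi_j'(y_j)|\le2e^{-\eta t}$ unless $|y_j(0)+x_j\cdot w_t|\ge\eta t/2$. By (\ref{second}) and Chebyshev's inequality,
$$
\E\sum_{j\notin S}|\psi_j'(y_j(t))|\le\frac{CN}{\eta^2(1+t)} .
$$
The supremum of the third sum therefore has mean $O(N^{1-1/18+1/25}\log N)=o(N)$. This proves the claim.

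It remains to identify $G$. All errors below are uniform on $[0,LN^2]$. While $Y<0$, $G$ grows at a rate at least $c$. Looking back to the last time at which $Y\ge0$, or to time $0$, we get
$$
Y(t)\ge\inf_{t'\le t}\big(Z(t)-Z(t')+c(t-t')\big)-o_\pr(N)=-o_\pr(N),
$$
because $Z(N^2\,\cdot)/N$ is tight in the uniform topology. Since $G$ increases, it follows that $G(t)\ge-\min_{[0,t]}Z-o_\pr(N)$.

For the upper bound, let $t'\le t$ be the last time at which $Y\le\sqrt N$, or $0$ if there is none. Then $G(t)\le G(t')+o(1)\le-Z(t')+o_\pr(N)$. Hence
$$
Y(t)=Z(t)-\min_{[0,t]}Z+o_\pr(N),
$$
which is Skorokhod's formula for reflection. As $|\tilde x_i|^2\to\chi/2$, the rescaled $Z$ tends to a Brownian motion with drift $\beta$ and variance $2$ per unit time. Independence follows from $\tilde x_i\cdot\tilde x_l=-c_{li}|\tilde x_i|^2\to0$ for $l\ne i$.
\end{proof}

For $x>0$ let $\mu^x_s$ be the law at time $s$ of the diffusion with generator $\partial^2-x\partial$, started and reflected at $0$. Its invariant law $\mu^x_\infty$ is exponential with rate $x$. With $(e_l)$ a Poisson process of intensity one, define
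$$
D(s)=\Big\|\bigotimes_{l\ge1}\mu^{e_l}_s-\bigotimes_{l\ge1}\mu^{e_l}_\infty\Big\| .
$$

\begin{teo}\label{profile}
Assume (H3), $\alpha>\alpha_c$ and $|y(0)|^2\le C_0N$, and let $t_N$ be as in (\ref{tN}). As $N\to\infty$, the random function $s\mapsto d_N(s\,t_N)$ converges in law to $D$, for the uniform norm on $[0,\infty)$. Almost surely $D$ is continuous, $D(0)=1$, and $D(s)\to0$ as $s\to\infty$.
\end{teo}
\begin{proof}
We use Corollary \ref{tight}, Proposition \ref{poisson}, Lemma \ref{dual} and Skorokhod's representation theorem. Every subsequence has a further subsequence along which the games can be coupled so that, almost surely, (\ref{RR}) holds for large $N$ with one $K$, the conclusions of Lemma \ref{dual} hold, and $\iota N\lambda_{(l)}\to e_l$ for all $l$. Fix such a sequence of games, and set $d_N(\infty)=D(\infty)=0$. It suffices to prove that, along any subsequence, $d_N(t)\to D(s)$ whenever $t/t_N\to s\in[0,\infty]$. On the compact space $[0,\infty]$ this implies both the continuity of $D$ and uniform convergence. The case $s=\infty$ is covered by the proof of Theorem \ref{rate}.

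\emph{Lower bound.} Let $s<\infty$. Take the $k$ fickle agents with the smallest $\lambda_j$, in the coordinates $s_jy_j/(T\iota N)$. By Lemma \ref{rbm}, their law under $\nu_t$ tends weakly to $\bigotimes_{l\le k}\mu_s^{e_l}$. By the formula for $\psi_j$, their density under $\nu_\infty$ tends to that of $\bigotimes_{l\le k}\mu_\infty^{e_l}$, in $L^1$ and locally uniformly on $(0,\infty)^k$. Let $D_k(s)$ be the distance between these two limits. Total variation is lower semicontinuous under weak convergence, so $\liminf d_N(t)\ge D_k(s)$, and $D_k(s)\uparrow D(s)$. This also settles $s=0$, where $D_1(0)=1$.

\emph{Upper bound.} Let $0<s<\infty$ and $\varepsilon>0$. Apply Lemma \ref{smooth} with $a=\sqrt N$ and $\tau=\beta N^2$. By Lemma \ref{compare}, for large fixed $L$ the frozen agents with $|v_j|\ge L/N$ all satisfy $s_jy_j>a$ on $[t/2,t]$, except with probability $\varepsilon/3$. By (\ref{RR}) there are at most $KL^2$ other frozen agents. Along a subsequence, Lemma \ref{rbm} applies to each of them. Their limits are continuous and almost surely positive at time $s$. So for small fixed $\beta$ they too stay above $a$ on $[t-2\tau,t]$, except with probability $\varepsilon/3$. For large $N$ we thus have a density $f$ with
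$$
\|\nu_t-f\nu_\infty\|\le\varepsilon,\qquad\|f\|_2\le C_\varepsilon,\qquad\|\nabla f\|_2\le C_\varepsilon/N .
$$
Let $f_k$ be the conditional expectation of $f$ under $\nu_\infty$, given the $k$ slow coordinates. The Poincar\'e inequality in the other coordinates gives
$$
\|f-f_k\|_2\le C\lambda_{(k+1)}^{-1}\|\nabla f\|_2\le C_\varepsilon/e_{k+1}+o(1),
$$
where $C_\varepsilon$ does not depend on $k$.

Since $\nu_\infty$ is a product, $\|\nabla f_k\|_2\le\|\nabla f\|_2$. So in the rescaled coordinates $f_k$ is bounded in $H^1_{\rm loc}((0,\infty)^k)$ as $N\to\infty$. The bound on $\|f_k\|_2$ makes the mass of $f_k\nu_\infty$ outside large compact subsets of $(0,\infty)^k$ uniformly small. By Rellich's theorem, along a further subsequence the $k$-dimensional marginal of $f\nu_\infty$ converges in total variation. By lower semicontinuity, its limit is within $\varepsilon$ of $\bigotimes_{l\le k}\mu_s^{e_l}$. Therefore
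$$
\limsup d_N(t)\le D_k(s)+2\varepsilon+C_\varepsilon/e_{k+1}.
$$
Let $k\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{cor}\label{wait}
Under the assumptions of Theorem \ref{profile}, fix $\varepsilon\in(0,1)$ and let $\mathcal T_N=\sup\{t:d_N(t)>\varepsilon\}$ be the waiting time. Then
$$
\lim_{L\to\infty}\ \liminf_{N\to\infty}\ \pr\big(N^2/L\le\mathcal T_N\le LN^2\big)=1,
$$
where the probability refers to the game. If $t=o(N^2)$, then $d_N(t)\to1$ in probability.
\end{cor}
\begin{proof}
The ratio $t_N/N^2$ has a finite positive limit, and almost surely $D(s)\to1$ as $s\to0$ and $D(s)\to0$ as $s\to\infty$. Apply the uniform convergence of Theorem \ref{profile}.
\end{proof}

\section{Conclusions}\label{concl}
In the asymmetric phase a typical large game has a stationary state only after the frozen scores are discarded. Under (H2) this state is approached exponentially fast, and no initial asymmetry is needed.

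For constant noise and $|y(0)|^2=O(N)$, the distance to the stationary state is still close to one at times of order $N$, and it falls gradually on the scale $t_N$, of order $N^2$. In the time $t/\Gamma$ of the scores, this scale depends on the learning rate only through $\sigma^2$. Its prefactor $4\zeta^2\varphi(\zeta)^2/(\alpha-p)$ diverges as $\alpha\downarrow\alpha_c$. Total variation detects a single slow agent, so these results are compatible with a much faster relaxation of averages over the population.

We have not determined the dependence on $N$ of the rate when the noise depends on the state. Nor do we treat $\alpha\le\alpha_c$ or the game in discrete time.

\section{Appendix}

\begin{teo}[Gordon's inequality and its convex converse, \cite{TOH}]\label{gordon}
Let $G\in\R^{P\times n}$, $g\in\R^n$ and $g'\in\R^P$ have independent standard normal entries, and let $\mathcal D\subset\R^n$ be compact. Put $\Phi=\min_{z\in\mathcal D}|Gz|$ and $\phi=\min_{z\in\mathcal D}(|z||g'|-g\cdot z)_+$. Then $\pr(\Phi<a)\le2\pr(\phi\le a)$ for all $a$. If $\mathcal D$ is convex, then also $\pr(\Phi>a)\le2\pr(\phi\ge a)$.
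\end{teo}

\begin{teo}[Esseen \cite{Es}; Hanson--Wright \cite{RV2}]\label{esseen}
The following hold with absolute constants.
\begin{itemize}
\item[(a)] For a real random variable $Z$ and $u>0$,
$$\sup_a\pr(|Z-a|\le u)\le Cu\int_{-1/u}^{1/u}|\E e^{i\omega Z}|\,d\omega .$$
\item[(b)] If $a$ is a vector of $n$ independent fair signs, $\|Q\|\le1$ and $0<u\le1$, then $\pr(|a\cdot Qa-\operatorname{tr}Q|>un)\le2e^{-cu^2n}$.
\end{itemize}
\end{teo}

\begin{teo}[\cite{Fr,DMT}]\label{harris}
Consider a uniformly elliptic diffusion on $\R^n$ whose coefficients are bounded together with all their derivatives. It has a positive continuous transition density, and $|\nabla_{z'}p_1(z,z')|\le Ce^{-c|z-z'|^2}$. Suppose that its generator satisfies $\mathcal LV\le-cV+C$ for a smooth $V\ge1$ with compact sublevel sets. Then it has a unique invariant law $\nu$, and $\|P_t(z,\cdot)-\nu\|\le C'V(z)e^{-c't}$ for some $C',c'>0$.
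\end{teo}

\begin{teo}[Wang \cite{Wa}; Lyons--Zheng \cite{LZ}]\label{langevin}
Let $dZ=-\nabla V(Z)dt+\sqrt{2T}dB$, where $V$ is smooth and convex, $\nabla V$ is Lipschitz and $e^{-V/T}$ is integrable.
\begin{itemize}
\item[(a)] For bounded measurable $\phi$, $(P_t\phi(z))^2\le P_t\phi^2(z')\exp(|z-z'|^2/(2Tt))$.
\item[(b)] If $Z$ is stationary, then for each $t$ there is a Brownian motion $\hat B$ such that $Z_{t'}-Z_0=\sqrt{T/2}\,(B_{t'}-\hat B_t+\hat B_{t-t'})$ for all $t'\le t$.
\end{itemize}
\end{teo}

\begin{teo}[Bobkov \cite{Bo}]\label{bobkov}
A log-concave law $\nu$ on $\R$ with variance $a^2$ satisfies $\operatorname{Var}_\nu f\le12a^2\int(f')^2d\nu$ for all smooth $f$.
\end{teo}

\end{document}
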